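# Iterative Learning without U-Shapes: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case and Moelius proved that every iteratively learnable class of languages has an iterative learner that never passes from a correct conjecture to an incorrect one. This paper gives a short, self-contained proof of their theorem. The given learner, which may be partial, is simulated by an automaton with three transition rules. On each text for a target language, the automaton reaches a state whose language is correct and stays correct under all further data from the target. One $\Pi^0_2$ test then ensures that *only* such states yield correct conjectures. The proof needs neither a normal form for the given learner nor a recursion theorem.

## 1 Introduction

### 1.1 U-Shapes

In Gold's model of language learning [Gol67], a learner reads an enumeration of a language and must converge to a grammar for it. The learner makes a *U-shape* if, on the way, it gives up a correct grammar for an incorrect one. Whether this detour can be avoided depends on the model. It can when the learner has access to all past data and must converge syntactically [BCM+08]. In general, it cannot when only semantic convergence is demanded [FJO94].

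### 1.2 Iterative Learning

An *iterative* learner [Wie76] computes each conjecture from the previous conjecture and the current datum alone. Case and Moelius [CM08, Theorem 2] showed that such learners can avoid U-shapes, i.e., that $\mathbf{It}=\mathbf{NUIt}$.

Jain, Kötzing, Ma, and Stephan [JKMS16] built on this result to show that iterative learners can also be made cautious and decisive. Kötzing and Seidel [KS20] transferred it to learners that visit finitely many memory states. Its syntactic analogue is false: some classes force an iterative learner to revise a conjecture that is already correct [CK10].

### 1.3 Comparison with Earlier Work

We know of no published simplification of the original proof, so we compare with that proof.

| | [CM08] | This paper |
|---|---|---|
| Preparation of the given learner | conversion to a *canny* learner (13 claims) | none |
| Simulation | six cases, on triples | three cases, on pairs |
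| Conjectures | self-referential construction in stages | one explicit formula |
| Verification | 3 lemmas and 23 further claims | 1 lemma and 5 claims |

Several ingredients below are due to Case and Moelius:

- basing the conjecture on a frozen prefix while storing later data;
- tolerating exceptional elements below a growing bound;
- using the size of a datum as a clock;
- cutting a doubtful conjecture down to a finite set.

The sets $C$ and $D$ below and the insertion argument of Lemma 1 are adapted from their Definition 5 and Lemma 1. Locking goes back to Blum and Blum [BB75]. Learners that lock, syntactically or semantically, on every text are studied in [KP16, KSS17]. Spoiling conjectures that fail a locking test is also a familiar device (see, e.g., [CK10, KP16]).

Two changes account for the simplification. First, a prefix is frozen only immediately after a datum that caused *no* mind change. That datum can be repeated forever to complete a text, which makes the canny normal form unnecessary. Second, the test applied to a conjecture concerns the *simulating automaton*: it asks whether the language of the current state survives all further data from that language. This property passes to later states by its very definition. Conjectures therefore need not refer to one another, and the self-reference disappears, along with the downward induction for finite languages.

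### 1.4 Organization

Section 2 fixes the definitions. Section 3 contains the entire proof.

## 2 Notation and Preliminaries

From computability theory we use only the 1-1 s-m-n theorem and the elementary closure properties of the arithmetical hierarchy [Rog67].

Let $\mathbb N=\{0,1,2,\dots\}$, and let $W_0,W_1,\dots$ be the r.e. sets, in an acceptable numbering. The symbols $\downarrow$ and $\uparrow$ indicate convergence and divergence. We put $W_?=W_\uparrow=\emptyset$.

Lowercase Greek letters denote finite sequences of elements of $\mathbb N\cup\{\#\}$, where $\#$ is a pause; $\lambda$ is the empty sequence. We write $|\sigma|$ for length, $\sigma\diamond\tau$ for concatenation, and $\sigma\subseteq\tau$ for "$\sigma$ is a prefix of $\tau$". For a finite or infinite sequence $T=T(0),T(1),\dots$, the prefix of length $n$ is $T[n]$, and $\mathrm{content}(T)$ is the set of numbers occurring in $T$. A sequence is *over* $L\subseteq\mathbb N$ if its content is contained in $L$. A *text for* $L$ is an infinite sequence with content exactly $L$.

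A *learner* is a partial computable function from finite sequences to $\mathbb N\cup\{?\}$. The next two definitions agree with those of [CM08].

**Definition 1** A learner $\mathbf M$ **It**-*identifies* $L$ iff (a)-(c) hold.

(a) On each text $T$ for $L$, the values $\mathbf M(T[n])$ converge to some $p\in\mathbb N$ with $W_p=L$.

(b) $\mathbf M(\varrho)\downarrow$ for all $\varrho$ over $L$.

(c) For all $\varrho,\sigma,\tau$ over $L$, if $\mathbf M(\varrho)=\mathbf M(\sigma)$, then $\mathbf M(\varrho\diamond\tau)=\mathbf M(\sigma\diamond\tau)$.

A class $\mathcal L$ is in **It** iff a single learner **It**-identifies every $L\in\mathcal L$.

**Definition 2** $\mathbf M$ *exhibits a U-shape* on a text $T$ for $L$ iff there are $i<j<k$ such that $\mathbf M(T[i])$, $\mathbf M(T[j])$, and $\mathbf M(T[k])$ are numbers and
$$W_{\mathbf M(T[i])}=W_{\mathbf M(T[k])}=L\neq W_{\mathbf M(T[j])}.$$
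A class $\mathcal L$ is in **NUIt** iff a single learner **It**-identifies every $L\in\mathcal L$ and exhibits no U-shape on any text for a member of $\mathcal L$.

## 3 It = NUIt

Throughout this section, fix a class $\mathcal L$ and a learner $\mathbf M$ that **It**-identifies every member of $\mathcal L$.

Informally, the new learner keeps a *record* $\tau$ of selected data, which brings $\mathbf M$ to the same conjecture as the whole input does. It also marks a prefix $\sigma$ of $\tau$, the *checkpoint*, and takes its language from $\mathbf M(\sigma)$. The checkpoint moves only when evidence against it turns up. We show that the final state is *locked*: no further data from the target can change its language. We then choose the conjectures so that a state's conjecture is correct exactly when that state is locked on the target.

**Definition 3** For each $\sigma$, let
$$
\begin{aligned}
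C(\sigma)&=\{x\in\mathbb N:\ \mathbf M(\sigma\diamond x){\downarrow}=\mathbf M(\sigma){\downarrow}\},\\
D(\sigma)&=\mathrm{content}(\sigma)\cup\textstyle\bigcup_{i<|\sigma|}C(\sigma[i]),\\
S(\sigma)&=\{x\in D(\sigma):\ x\le|\sigma|\ \text{ or }\ x\in C(\sigma)\},\\
V(\sigma)&=\{x\in D(\sigma)\cap W_{\mathbf M(\sigma)}:\ \mathbf M(\sigma\diamond x){\downarrow}\}.
\end{aligned}
$$
Call $\sigma$ *quiet* iff $\sigma=\lambda$, or $\sigma=\varrho\diamond z$ with $z\in\mathbb N\cup\{\#\}$ and $\mathbf M(\varrho\diamond z){\downarrow}=\mathbf M(\varrho){\downarrow}$.

Thus $D(\sigma)$ consists of the numbers that occur in $\sigma$ or could be slipped into $\sigma$ without $\mathbf M$ noticing. Note that $\sigma\subseteq\tau$ implies $D(\sigma)\subseteq D(\tau)$. The set $S(\sigma)$ contains the data that the checkpoint $\sigma$ will tolerate, and $V(\sigma)$ is the language it proposes.

**Lemma 1** Let $L\in\mathcal L$, and let $\sigma$ be a quiet sequence over $L$. If $L\subseteq D(\sigma)$ and $L-C(\sigma)$ is finite, then $V(\sigma)=L$.

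*Proof.* If $\sigma=\lambda$, then $D(\sigma)=\emptyset$, so $V(\sigma)=L=\emptyset$. Otherwise, let $z$ be the last item of $\sigma$. Quietness and Definition 1(c) give $\mathbf M(\sigma\diamond z)=\mathbf M(\sigma)$.

For each $i<|\sigma|$, insert into $\sigma$, just before the item $\sigma(i)$, the finitely many elements of $(L-C(\sigma))\cap C(\sigma[i])$. Call the result $\sigma'$. By Definition 1(c) and induction along $\sigma'$, each item inserted before $\sigma(i)$ is read while the conjecture is $\mathbf M(\sigma[i])$, and leaves that conjecture unchanged. Hence $\mathbf M(\sigma')=\mathbf M(\sigma)$. Since $L\subseteq D(\sigma)$, every element of $L-C(\sigma)$ occurs in $\sigma'$.

Follow $\sigma'$ by any infinite sequence whose set of items is $(L\cap C(\sigma))\cup\{z\}$. This gives a text for $L$ on which, again by Definition 1(c), $\mathbf M$ converges to $\mathbf M(\sigma)$. So $W_{\mathbf M(\sigma)}=L$. Finally, $L\subseteq D(\sigma)$ and Definition 1(b) yield $V(\sigma)=L$. □ (*Lemma 1*)

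**Theorem 1 (Case and Moelius [CM08])** $\mathbf{It}=\mathbf{NUIt}$.

*Proof.* By definition, $\mathbf{NUIt}\subseteq\mathbf{It}$. We show that the class $\mathcal L$ fixed above is in **NUIt**.

**The automaton.** The sets $V(\sigma)$ are uniformly r.e. Let $V^t(\sigma)$ be the finite part of $V(\sigma)$ enumerated within $t$ steps. Say that a number $x$ *refutes* $\sigma$ iff
$$\{x\}\cup V^x(\sigma)\not\subseteq S(\sigma).$$
In particular,
$$V(\sigma)=L\subseteq S(\sigma)\ \Rightarrow\ \text{no element of } L \text{ refutes } \sigma. \tag{1}$$

A *state* is a pair $q=(\sigma,\tau)$ with $\sigma\subseteq\tau$. Its *checkpoint* is $\sigma$, its *record* is $\tau$, and we write $V(q)$ for $V(\sigma)$. The initial state is $q_0=(\lambda,\lambda)$. For $x\in\mathbb N\cup\{\#\}$, the next state is given by the first rule that applies:
$$
(\sigma,\tau)\cdot x=
\begin{cases}
(\sigma,\ \tau\diamond x), & \text{if } \mathbf M(\tau\diamond x)\neq\mathbf M(\tau)\quad(\textit{store});\\
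(\tau\diamond x,\ \tau\diamond x), & \text{if some number in } \tau\diamond x \text{ refutes } \sigma\quad(\textit{advance});\\
(\sigma,\ \tau), & \text{otherwise}\quad(\textit{skip}).
\end{cases}\tag{2}
$$

To evaluate (2), first compute $\mathbf M(\varrho)$ and $\mathbf M(\varrho\diamond y)$ for all $\varrho\subseteq\tau$ and all items $y$ of $\tau\diamond x$. If any of these diverges, the transition is undefined. Otherwise all tests in (2) can be decided. Indeed, the computed values determine which numbers in $\tau\diamond x$ belong to $S(\sigma)$. For an enumerated element $w$ of $V(\sigma)$, we already know that $w\in D(\sigma)$ and $\mathbf M(\sigma\diamond w)\downarrow$, so we can decide whether $w\in S(\sigma)$. The transition function is therefore partial computable.

Write $q\cdot\alpha$ for the state reached from $q$ by reading $\alpha$. Transitions never do anything to the checkpoint and the record but extend them. Moreover, by induction on $\varrho$, if $\varrho$ is over some $L\in\mathcal L$, then
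$$q_0\cdot\varrho\ \text{ is defined, its record is over } L,\text{ and its checkpoint is quiet.}\tag{3}$$

**The conjectures.** Say that $q$ is *locked on* a set $A$ iff, for every $\alpha$ over $A$, the state $q\cdot\alpha$ is defined and $V(q\cdot\alpha)=A$. Taking $\alpha=\lambda$ shows that this forces $A=V(q)$. Call $q$ *stable* iff it is locked on $V(q)$, i.e., iff
$$(\forall\alpha,x)\Big[\mathrm{content}(\alpha)\subseteq V(q)\ \Rightarrow\ \big[(q\cdot\alpha){\downarrow}\ \wedge\ [x\in V(q\cdot\alpha)\Leftrightarrow x\in V(q)]\big]\Big],$$
where $V(q\cdot\alpha)$ is read as $\emptyset$ if $q\cdot\alpha$ is undefined. The bracketed formula is a Boolean combination of r.e. predicates, so stability is $\Pi^0_2$. Choose a computable predicate $R$ such that $q$ is stable iff $(\forall i)(\exists j)R(q,i,j)$. By s-m-n, there is a 1-1 computable $f$ with
$$W_{f(q)}=\{x\in V(q):\ (\forall i\le x)(\exists j)R(q,i,j)\}.$$
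Consequently,
$$W_{f(q)}\ \text{ equals } V(q) \text{ if } q \text{ is stable, and is a finite subset of } V(q) \text{ otherwise.}\tag{4}$$

The new learner is
$$\mathbf M'(\varrho)=f(q_0\cdot\varrho).$$
For each $L\in\mathcal L$, it satisfies Definition 1(b) by (3), and Definition 1(c) because $f$ is 1-1.

**Verification.** Fix $L\in\mathcal L$ and a text $T$ for $L$. Let $q_n=(\sigma_n,\tau_n)=q_0\cdot T[n]$. By *step* $n$ we mean the transition from $q_n$ to $q_{n+1}$, which reads $T(n)$.

**Claim 1.** For all $n$, $\mathbf M(\tau_n)=\mathbf M(T[n])$ and $\mathrm{content}(T[n])\subseteq\mathrm{content}(\tau_n)\cup D(\sigma_n)$.

*Proof of Claim.* Both statements hold for $n=0$; assume them for $n$. Under each rule of (2), $\mathbf M(\tau_{n+1})=\mathbf M(\tau_n\diamond T(n))$, which equals $\mathbf M(T[n+1])$ by Definition 1(c). If $T(n)$ is a number, then either it is appended to the record, or it does not refute $\sigma_n$ and so lies in $S(\sigma_n)\subseteq D(\sigma_n)$. The inclusion for $n+1$ follows, since its right-hand side never shrinks. □ (*Claim 1*)

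**Claim 2.** All but finitely many steps are skips.

*Proof of Claim.* Choose $k$ such that $\mathbf M(T[n])=\mathbf M(T[k])$ for all $n\ge k$. For all $n,j\ge k$, Claim 1 gives $\mathbf M(\tau_n)=\mathbf M(T[j])$, whence
$$\mathbf M(\tau_n\diamond T(j))=\mathbf M(T[j+1])=\mathbf M(\tau_n).\tag{5}$$
In particular, no step $n\ge k$ is a store.

Suppose that infinitely many steps are advances. Each lengthens the record, so some step $n\ge k$ advances to a checkpoint $\sigma=\tau_{n+1}$ whose length exceeds every number in $T[k]$. Those numbers lie in $D(\sigma)$ by Claim 1, and hence in $S(\sigma)$. Every other element of $L$ is $T(j)$ for some $j\ge k$, so by (5) it lies in $C(\tau_n)\cap C(\tau_{n+1})\subseteq S(\sigma)$. Thus $L\subseteq S(\sigma)$, and Lemma 1 gives $V(\sigma)=L$. By (1), no later step is an advance, a contradiction. □ (*Claim 2*)

**Claim 3.** If $L$ is finite and $L\subseteq D(\sigma_n)$, then $q_n$ is locked on $L$.

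*Proof of Claim.* Let $\alpha$ be over $L$. By (3), $q_n\cdot\alpha$ is defined, and its checkpoint $\sigma$ is quiet and over $L$. As $\sigma$ extends $\sigma_n$, we have $L\subseteq D(\sigma)$. Lemma 1 gives $V(\sigma)=L$. □ (*Claim 3*)

**Claim 4.** If all steps from $n$ on are skips, then $q_n$ is locked on $L$.

*Proof of Claim.* No number in $\tau_n$, and no number $T(j)$ with $j\ge n$, refutes $\sigma_n$. So all of these numbers lie in $S(\sigma_n)$. Together with Claim 1, this gives
$$L\subseteq D(\sigma_n)\qquad\text{and}\qquad L-C(\sigma_n)\subseteq\mathrm{content}(T[n])\cup\{0,\dots,|\sigma_n|\}.$$
If $L$ is finite, apply Claim 3.

Suppose $L$ is infinite. By Lemma 1, $V(\sigma_n)=L$. The numbers $T(j)$ with $j\ge n$ are unbounded, and each satisfies $V^{T(j)}(\sigma_n)\subseteq S(\sigma_n)$. Hence $V(\sigma_n)\subseteq S(\sigma_n)$. By (1) and (3), for every $\alpha$ over $L$, the state $q_n\cdot\alpha$ is defined and still has checkpoint $\sigma_n$. □ (*Claim 4*)

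**Claim 5.** For all $n$, $W_{f(q_n)}=L$ iff $q_n$ is locked on $L$.

*Proof of Claim.* If $q_n$ is locked on $L$, then $V(q_n)=L$ and $q_n$ is stable, so $W_{f(q_n)}=L$ by (4).

Conversely, suppose $W_{f(q_n)}=L$. If $L$ is infinite, then (4) shows that $q_n$ is stable and $V(q_n)=L$, as required. If $L$ is finite, then $L\subseteq V(\sigma_n)\subseteq D(\sigma_n)$, and Claim 3 applies. □ (*Claim 5*)

By Claim 2, $\mathbf M'$ converges on $T$. By Claims 4 and 5, its final conjecture is a grammar for $L$. Finally, if $q_n$ is locked on $L$, then so is $q_{n+1}=q_n\cdot T(n)$, directly from the definition. By Claim 5, a correct conjecture of $\mathbf M'$ on $T$ is therefore followed only by correct conjectures. Since $L$ and $T$ were arbitrary, $\mathbf M'$ witnesses $\mathcal L\in\mathbf{NUIt}$. □ (*Theorem 1*)
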